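# The Memory Cost of an Unknown Period in Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The detection of a change to an independent and periodically identically distributed (i.p.i.d.) law is studied when neither the period nor the shape of the change is known. The detector knows only that the period is at most $T$ and that the information number is at least $I$, and it carries $M$ bits from one observation to the next. For finite alphabets, the smallest worst-case Bayesian delay is determined up to polylogarithmic factors, jointly in $T$, $I$, $M$, the false alarm probability, and the parameter of the geometric prior. With unlimited memory, an unknown period costs only logarithmic factors. With $M$ bits, it adds a search time of order
$$\min\Big\{\frac{T}{MI^2},\ \frac{T^2}{MI}+\frac{T^{3/2}}{I\sqrt M}\Big\}.$$
The lower bound holds for every detector. It combines the large sieve with a new inequality that limits how a memory can be shared among Gaussian signal models. The bound is attained by a detector that folds the data and samples from their periodogram.

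## I. Introduction

A quickest change detector should raise an alarm soon after the law of its observations changes, and rarely before [4], [5]. Banerjee, Gurram, and Whipps [1] developed a Bayesian theory of this problem for i.p.i.d. processes. They showed that the optimal statistic has a finite-memory recursion. They also showed that, as the false alarm probability $\alpha$ tends to zero, the optimal delay is asymptotic to $|\log\alpha|/(I+|\log(1-\rho)|)$. Here $I$ is the Kullback–Leibler divergence averaged over a period, and $\rho$ is the parameter of the geometric prior.

That recursion needs the post-change law. Later work treats minimax criteria, finite families of post-change laws, families with a least favorable member, and changes confined to unknown slots [2], [3]. In these results the period is known, and it stays fixed in the asymptotic analysis. Three difficulties remain for anomaly detection.

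1. *Unknown shape.* An anomaly can affect each slot of a cycle differently.
2. *Unknown period.* A failing machine part, an interfering transmitter, or a pulsating source brings its own period.
3. *Limited memory.* Periods can exceed a million samples, at which point even one stored number per slot is a burden [3]. One number per slot for every candidate period requires order $T^2$ registers.

We determine the optimal delay when all three are present. The answer shows how much memory an unknown period requires, and how much delay results from having less.

Searching for hidden periodicities by periodograms and by folding is classical [6], [7]. Streaming algorithms for exact and approximate periods of a given sequence appear in [8]–[10]. They do not address how long a weak statistical periodicity must be observed. Trade-offs between memory and sample size for i.i.d. samples are proved in [11], [13], [14], and related communication bounds in [12], [15]. From this work we take the idea of tracking the state across blocks of data by strong data processing. To our knowledge, no such trade-off was previously known for an unknown period.

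Section II gives the model and the main theorem. Section III proves a general bound for testing Gaussian signals with bounded memory. Section IV combines it with the large sieve to bound the delay from below. Section V constructs a matching detector. The proofs are collected in the appendix.

## II. Mathematical Model

### A. Change Point Model and Detectors

Following [1], a process is i.p.i.d. if its terms are independent and their laws form a periodic sequence. Our observations $Y_t$ take values in a finite alphabet with at least two letters. The pre-change law $(f_t)$ is a known i.p.i.d. law of any period, with $f_t(y)\ge\delta>0$ for all $t$ and $y$. Given the change point $\nu$, the observations are independent, with $Y_t\sim f_t$ for $t<\nu$ and $Y_t\sim g_t$ for $t\ge\nu$. The prior is $\mathsf P(\nu=t)=\rho(1-\rho)^{t-1}$, $t\ge1$.

**Definition 1.** The class $\mathcal G(T,I)$ consists of all $G=(g_t)$ such that $g_t-f_t$ has some period $p\le T$ and
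$$\lim_{n\to\infty}\frac1n\sum_{t=1}^n \mathrm{KL}(g_t\|f_t)\ge I .$$
The subclass in which $T$ itself is a period of $g_t-f_t$ is denoted by $\mathcal G_0(T,I)$.

For i.i.d. pre-change data, $\mathcal G(T,I)$ is the set of all i.p.i.d. laws with period at most $T$ and information number at least $I$.

**Definition 2.** An *$M$-bit machine* has at most $2^M$ states. Its state $S_t$ is drawn from a distribution that depends on $(t,S_{t-1},Y_t)$. An *$M$-bit detector* is such a machine with an absorbing alarm state, first reached at time $\tau$. An *$M$-bit test* reads a fixed number of observations and accepts or rejects according to its final state.

The clock, the known parameters, and computation within one step are not charged to the memory. Our lower bounds also allow the machine to depend on a free random seed of any length. Our detector does not need one.

We study the robust form of Shiryaev's problem,
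$$\mathsf{ADD}^*=\inf_\tau\ \sup_{G\in\mathcal G(T,I)}\mathsf E^{G}\big[(\tau-\nu)^+\big],$$
where the infimum is over $M$-bit detectors with $\mathsf P(\tau<\nu)\le\alpha$.

Throughout, $T\ge2$, $0<\alpha\le1/4$, and $0<\rho\le1/2$. Logarithms are natural. Put
$$a=\log\frac1{\alpha\rho},\qquad \Lambda=\log\frac{aT}{I},\qquad \psi(x)=x+\sqrt x .$$
The positive constants $c$ and $C$ depend only on $\delta$ and may change from line to line. We assume $I\le I_0$ for a small $I_0=I_0(\delta)$, so that $\Lambda$ exceeds any required constant.

### B. The Optimal Delay

Define a confirmation time, a search time, and their total with $T$:
$$D_c=\frac TI\,\psi\Big(\frac{a}{M\wedge T}\Big),\qquad
D_s=\min\Big\{\frac{T}{MI^2},\ \frac TI\,\psi\Big(\frac TM\Big)\Big\},\qquad D=T+D_c+D_s. \tag{1}$$

**Theorem II.1.** *There is a constant $C$ such that, for all $I\le I_0$ and $M\ge\Lambda^C$,*
$$\Lambda^{-C}\min\{D,\ a/\rho\}\ \le\ \mathsf{ADD}^*\ \le\ \Lambda^{C}\min\{D,\ a/\rho\}.$$
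*For the known-period class $\mathcal G_0(T,I)$, the same holds with $D_s$ deleted from $D$.*

*Proof.* Combine Theorems IV.1 and V.1. ∎

The term $a/\rho$ corresponds to stopping without looking at the data. In the rest of this section we suppose that $\rho$ is small enough for this term to be inactive, and we ignore powers of $\Lambda$.

When $M\ge T^2$ we have $D_s\le D_c$, so an unknown period is free. The known-law delay $a/I$ is attainable exactly when both $M$ and $a$ are at least of order $T$.

Now let $\alpha$ and $\rho$ be polynomially small in $I/T$. The delay with unlimited memory is $T+\sqrt T/I$. The memory that is necessary and sufficient to attain it is
$$\min\{T,\ I^{-2}\}\ \text{ for a known period},\qquad \min\{T^2,\ \sqrt T/I,\ I^{-2}\}\ \text{ for an unknown period}.$$
For $I^{-2/3}\le T\le I^{-1}$ there are four regimes.

| Memory | Delay, known period | Delay, unknown period |
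|---|---|---|
| $M\le T$ | $T/(I\sqrt M)$ | $T^2/(MI)$ |
| $T\le M\le 1/(TI^2)$ | $\sqrt T/I$ | $T^{3/2}/(I\sqrt M)$ |
| $1/(TI^2)\le M\le\sqrt T/I$ | $\sqrt T/I$ | $T/(MI^2)$ |
| $M\ge\sqrt T/I$ | $\sqrt T/I$ | $\sqrt T/I$ |

The middle transition occurs at delay $T^2$. This is the observation length at which the frequencies $h/q$ with $q\le T$ become resolved from one another.

## III. Testing for Gaussian Signals with Bounded Memory

Write $\mathbb I$ for mutual information, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The following is a form of the entropic Brascamp–Lieb inequality [17]. We prove it by Lehec's method [16].

**Lemma III.1.** *Let $X$ be a standard Gaussian vector, and let $S$ take at most $2^M$ values. For each index $q$, let $U_q$ be jointly Gaussian with $X$ and conditionally independent of $S$ given $X$. Put $\Gamma_q=\operatorname{Cov}(\mathsf E[X\mid U_q])$. For any distribution on the indices,*
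$$\mathsf E_q\,\mathbb I(U_q;S)\le\|\mathsf E_q\Gamma_q\|\;\mathbb I(X;S)\le M\,\|\mathsf E_q\Gamma_q\| .$$

For a single index, $\|\Gamma_q\|$ is the largest squared canonical correlation of $X$ and $U_q$. The lemma is then the Gaussian strong data processing inequality.

The lemma says that a memory fed with white noise cannot be informative about many different signal models at once. It gives no such control when a signal is present, because the memory could then specialize to that signal. This is the main obstacle to a lower bound. We avoid it by writing white noise itself as the signal plus a noise with the opposite correlations. Every information quantity can then be evaluated with white noise as the input.

Let $q$ be random. Given $q$, let $(\theta_t)$ be a centered stationary Gaussian sequence. Fix integers $b,J\ge1$ and a number $v\ge1$. Let $B_q$ and $\Sigma_q$ be the covariance matrices of $b$ and of $Jb$ consecutive terms of $\theta$, respectively. Put
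$$\kappa=\|\mathsf E_q\Sigma_q\|,\qquad \Delta=\mathsf E_q\|B_q-(v-1)\mathrm{Id}\|_F^2 .$$
Under $\mathsf P$, the observations are $X_t=\theta_t+Z_t$, with independent standard Gaussian noise $Z_t$. Under $\mathsf Q$, they are i.i.d. $\mathcal N(0,v)$. The advantage of a test is $\mathrm{Adv}=(\mathsf P(\text{accept})-\mathsf Q(\text{accept}))^+$.

**Theorem III.1.** *Suppose $\|B_q\|\le\beta$ for all $q$, and $J\beta\le1/2$. Every $M$-bit test on $Jb$ observations satisfies*
$$\mathrm{Adv}^2\le J(\Delta+2\beta\kappa M). \tag{2}$$
*For every integer $N\ge1$, every $M$-bit test on $NJb$ observations satisfies*
$$\mathrm{Adv}^2\le 4N(J\Delta+6\kappa M). \tag{3}$$

The memory is multiplied by the norm of the *average* covariance. This can be far smaller than the norm of each $\Sigma_q$.

*Example.* Let $\theta_t=\sigma(\zeta_1\cos\omega t+\zeta_2\sin\omega t)$, where $\zeta_1,\zeta_2$ are independent standard Gaussians, $\omega$ is uniform on $(0,\pi)$, and $\sigma^2\le1/2$. With $b=v=1$ we have $\beta=\kappa=\sigma^2$ and $\Delta=\sigma^4$. Use (2) for $n\le1/(2\sigma^2)$ observations, and otherwise (3) with $J=\lfloor1/(2\sigma^2)\rfloor$. This gives $\mathrm{Adv}^2\le CnM\sigma^4$. Detecting a sinusoid of unknown frequency therefore takes at least $c/(M\sigma^4)$ observations.

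## IV. A Universal Lower Bound on the Delay

We apply Theorem III.1 to a random waveform with a random prime period. Let $q$ be uniform on the primes in $(T/2,T]$. Let $\zeta_0,\dots,\zeta_{q-1}$ be independent standard Gaussians with average $\bar\zeta$, and set
$$\theta_t=\sigma(\zeta_{t\bmod q}-\bar\zeta). \tag{4}$$
Subtracting $\bar\zeta$ removes the one frequency that all these periods share.

**Lemma IV.1.** *For the signal (4), with $b=\lceil T/2\rceil$ and $v=1+\sigma^2$,*
$$\|B_q\|\le\sigma^2,\qquad \Delta\le\sigma^4,\qquad \kappa\le C\sigma^2(1+J/T)\log T .$$

The two terms in the bound on $\kappa$ are the two terms of the large sieve inequality. They produce the two branches of $D_s$.

**Theorem IV.1.** *For $I\le I_0$ and every $M\ge1$,*
$$\mathsf{ADD}^*\ge\Lambda^{-3}\min\{D,a/\rho\}.$$
*For $\mathcal G_0(T,I)$, the same holds with $D_s$ deleted.*

## V. A Detector That Attains the Bound

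The detector works in rounds that use disjoint data and fresh coins. In each round it searches for a candidate period and then tests that candidate on new data. Only this last test can raise the alarm.

### A. Reduction to Binary Data

At the start of a round, guess a letter $y$ and a level $\gamma\in\{2^i\delta^2I:i\ge0\}\cap(0,1]$, uniformly at random. There are at most $\Lambda^2$ possible guesses. Convert $Y_t$ into a random sign $\xi_t$ with conditional mean $\mathbf 1\{Y_t=y\}-f_t(y)$.

Before the change, the $\xi_t$ are independent fair signs. After the change they are independent, with $p$-periodic means $\theta_t=g_t(y)-f_t(y)$. Let $P$ be the *power* of $\theta$, that is, the average of $\theta_t^2$ over a period. Call the guess *correct* if $\gamma\le P\le2\gamma$. A correct guess exists, because $\mathrm{KL}(g\|f)\le\delta^{-1}\sum_y(g(y)-f(y))^2$ and there are at most $1/\delta$ letters.

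Put $m=\min\{\lfloor M/\Lambda^{C_0}\rfloor,T^2\}$ for a large constant $C_0$. Let $n_*$ be the value of $D$ in (1) with $(m,\gamma)$ in place of $(M,I)$. Then $n_*\le\Lambda^CD$. The cap at $T^2$ is harmless here, since $D_s\le D_c$ at that memory size. Set
$$K=\big\lceil\Lambda^4\min\{n_*/T,\ 1/\gamma\}\big\rceil .$$
Since $n_*\ge T+\sqrt T/\gamma$,
$$K\ge\Lambda^4,\qquad KT\le2\Lambda^4\min\{n_*,T/\gamma\},\qquad K\gamma\ge\Lambda^4\min\{1,\gamma n_*/T\}\ge\frac{\Lambda^4}{\sqrt T}. \tag{5}$$

The candidates are the integers $q\in(T,2T]$. At least one of them is a multiple of $p$. Let $P_q$ be the power of the $p$-periodic sequence
$$u^q_t=\frac1K\sum_{k=0}^{K-1}\theta_{t+kq}.$$
Then $P_q\le P$, with equality when $p$ divides $q$. Call $q$ *good* if $P_q\ge10^{-5}\gamma$. The search needs only to find a good candidate, which may be easier than identifying $p$.

### B. The Folding Test

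This test combines folding [7] with the sign sketch of [20]. Its parameters are a candidate $q$, integers $1\le\ell\le T$ and $R\ge1$, and a level $\eta\in\{\gamma,10^{-5}\gamma\}$.

Split $\{1,\dots,q\}$ into intervals $H_1,\dots,H_\ell$ whose sizes differ by at most one. Draw four-wise independent fair signs $s_1,\dots,s_q$, which takes $O(\log T)$ stored bits. Read $R$ consecutive segments of length $2KT$, starting just after times $t_1,\dots,t_R$. Compute
$$X_{r,i}=\frac1{\sqrt{K|H_i|}}\sum_{k=0}^{K-1}\sum_{j\in H_i}s_j\,\xi_{t_r+kq+j},\qquad V=\sum_{r=1}^R\sum_{i=1}^{\ell}(X_{r,i}^2-1).$$
The test *fires* if $V\ge h:=R\ell K\eta/16$. It can be run exactly with $O(\ell)$ integer registers.

**Lemma V.1.** *Let $x\ge1$, and suppose $K\gamma\ge\Lambda\,\psi(x/(R\ell))$. On pre-change data, the test fires with probability at most $e^{-x}$. On post-change data with a correct guess, it fires with probability at least $0.08$ if $P_q\ge\eta$, and at most $0.02$ if $P_q\le10^{-5}\eta$.*

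### C. Two Searches

If $(T/\gamma)\psi(T/m)\le T/(m\gamma^2)$, we use the folding search. Otherwise we use the spectral search.

*Folding search.* For each candidate, run the folding test $\lceil\Lambda^2\rceil$ times, on fresh data and with fresh signs, using $\ell=\lceil m/T\rceil$, $R=1$, and $\eta=\gamma$. Process $m\wedge T$ candidates at a time. Return the first candidate that fires in at least $5\%$ of its runs, or $2T$ if there is none.

*Spectral search.* Let $L=\lceil\Lambda\rceil KT$. For a window $\xi_1,\dots,\xi_L$, padded with $L$ zeros, consider the orthogonal Hartley transform
$$\hat\xi(j)=\frac1{\sqrt{2L}}\sum_{t=1}^L\xi_t\Big(\cos\frac{\pi jt}{L}+\sin\frac{\pi jt}{L}\Big),\qquad j\in\mathbb Z_{2L}.$$
Each observation updates $\hat\xi$ linearly. An $L_2$ sampler [21], [22] can therefore draw $j$ with probability $\hat\xi(j)^2/L$, and estimate $|\hat\xi(j)|$, using only $\Lambda^{O(1)}$ bits. Run $m$ independent samplers on each window.

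- If $m\gamma\ge\Lambda^2$, use one window and keep all the draws.
- If $m\gamma<\Lambda^2$, use $\lceil\Lambda^2/(m\gamma)\rceil$ windows. Keep the draws whose estimate is at least $4z_0$, up to a total of $\Lambda^3$ draws. Here $z_0=C_1\sqrt\Lambda$ for a large constant $C_1$.

Return the candidate $q$ that maximizes the sum, over the kept draws $j$, of
$$\varphi_q(j)=\Big|\frac1K\sum_{k=0}^{K-1}e^{\pi \mathrm i\, jkq/L}\Big|^2\in[0,1].$$
Recovering a period from frequencies drawn in proportion to their power is familiar from Shor's algorithm [23]. Here the draws are produced classically, and most of them are noise.

**Lemma V.2.** *The chosen search uses $m\Lambda^{O(1)}$ bits and $n_*\Lambda^{O(1)}$ observations, with absolute exponents. On post-change data with a correct guess, it returns a good candidate with probability at least $1/2$.*

### D. Optimality

After the search, run the folding test on the returned candidate with $\ell=m\wedge T$, $R=\lceil a/\ell\rceil$, and $\eta=10^{-5}\gamma$. If it fires, raise the alarm at the end of the round.

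**Theorem V.1.** *For $I\le I_0$ and $M\ge\Lambda^{C_0}$, this is an $M$-bit detector with $\mathsf P(\tau<\nu)\le\alpha$. Its delay is at most $\Lambda^CD$ for every $G\in\mathcal G(T,I)$. Moreover,*
$$\mathsf{ADD}^*\le\Lambda^C\min\{D,a/\rho\}.$$
*For $\mathcal G_0(T,I)$, the same bound holds with $D_s$ deleted.*

## VI. Conclusion

We found the optimal delay, up to polylogarithmic factors, for detecting an arbitrary periodic change of unknown period with a given amount of memory. The recursion of [1] needs a single statistic when the post-change law is known. Without that knowledge, the optimal delay requires memory polynomial in $T$ whenever $T\le I^{-2}$. An unknown period can raise the requirement from $T$ bits to $T^2$ bits.

We have not optimized the logarithmic factors, and the computation per observation is unrestricted. Sharp constants and noninteger periods with arbitrary waveforms are not covered by these results.

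## Appendix

### Proof of Lemma III.1

We use Föllmer's representation of entropy [16]. If $\mu$ has a bounded density with respect to the standard Gaussian law, then
$$\mathrm{KL}(\mu\|\mathcal N(0,\mathrm{Id}))=\min\ \tfrac12\,\mathsf E\int_0^1\|u_t\|^2dt. \tag{6}$$
The minimum is over Brownian motions $B$ on arbitrary filtered spaces and progressively measurable drifts $u$ such that $B_1+\int_0^1u_t\,dt$ has law $\mu$.

We may assume that $U_q$ is standard Gaussian. Put $A=\mathsf E[U_qX^\top]$, so that $\Gamma_q=A^\top A$. Given $(X,S)$, the vector $U_q$ has law $\mathcal N(AX,\mathrm{Id}-AA^\top)$.

Fix a value $s$ of positive probability. Take a minimizer $(B,u)$ in (6) for the law of $X$ given $S=s$. It does not depend on $q$. If $B'$ is an independent Brownian motion, then $AB+(\mathrm{Id}-AA^\top)^{1/2}B'$ is a Brownian motion. Adding the drift $Au$ to it produces, at time one, the law of $U_q$ given $S=s$. By (6), the divergence of that law from the standard Gaussian is at most $\frac12\mathsf E\int_0^1u_t^\top\Gamma_qu_t\,dt$. Average over $q$ and $s$, and use $\mathbb I(X;S)\le M\log2$. ∎

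### Proof of Theorem III.1

We may condition on the seed and the initial state. In Steps 1–3, subscripts $j$ refer to blocks of $b$ observations, and $S_j$ is the state after block $j$. The triangle inequality for standard deviations gives $\|\Sigma_q\|\le J\beta\le1/2$.

*Step 1: White noise as signal plus noise.* Fix $q$. Define a law $\mathsf R$ by
$$X=\theta+W,\qquad \theta\sim\mathcal N(0,\Sigma_q),\qquad W\sim\mathcal N(0,v\,\mathrm{Id}-\Sigma_q),$$
with $\theta$ and $W$ independent. Under $\mathsf R$, the observations and states have exactly their $\mathsf Q$-law, for every $q$. The signal has the same law under $\mathsf R$ as under $\mathsf P$.

Let $d_j$ be the divergence of the $\mathsf R$-law of $(\theta,S_j)$ from its $\mathsf P$-law, given $q$. Then $d_0=0$. Under $\mathsf P$, the block $X_j$ given $(\theta,S_{j-1})$ has law $\mathcal N(\theta_j,\mathrm{Id})$. Data processing and the chain rule give
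$$d_j\le d_{j-1}+\mathbb I_{\mathsf R}(W_j;S_{j-1}\mid\theta)+\mathrm{KL}\big(\mathcal N(0,v\,\mathrm{Id}-B_q)\,\|\,\mathcal N(0,\mathrm{Id})\big). \tag{7}$$
Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the last term averages over $q$ to at most $\Delta/2$.

*Step 2: The information term.* Fix $j$, and let $\theta'$ be an independent copy of $\theta$. Let $\Sigma_{q,<j}$ be the covariance of $\theta_{<j}$. We can realize $(W_{<j},W_j)$ as
$$W_{<j}=\theta'_{<j}+Z',\qquad W_j=-\theta'_j+Z''.$$
Here $Z'$ and $Z''$ are further independent centered Gaussian vectors, with covariances $v\,\mathrm{Id}-2\Sigma_{q,<j}$ and $v\,\mathrm{Id}-2B_q$. Both matrices are positive semidefinite. The two marginal covariances and the cross-covariance are those required by $\mathsf R$.

Given $\theta$, the sequence $W_j,\ \theta',\ S_{j-1}$ is a Markov chain. The largest squared canonical correlation of $W_j$ and $\theta'$ is at most $\beta/(v-\beta)\le2\beta$. Lemma III.1 with a single index gives
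$$\mathbb I_{\mathsf R}(W_j;S_{j-1}\mid\theta)\le2\beta\,\mathbb I(\theta';S_{j-1}\mid\theta)\le2\beta\,\mathbb I(\theta,\theta';S_{j-1}).$$

Now apply Lemma III.1 to the standard Gaussian vector $X_{<j}/\sqrt v$, with $U_q=(\theta,\theta')$. The joint law of $(X_{<j},S_{j-1})$ does not depend on $q$, and $\Gamma_q=2\Sigma_{q,<j}/v$. Hence $\mathsf E_q\mathbb I(\theta,\theta';S_{j-1})\le2\kappa M$. Summing (7),
$$\mathsf E_qd_J\le J(\Delta/2+4\beta\kappa M). \tag{8}$$
Pinsker's and Jensen's inequalities now give (2).

*Step 3: A fixed signal on one window.* Let $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Then $H$ is a metric that dominates total variation, and $H^2\le\mathrm{KL}$.

Lemma III.1 with $U_q=\theta$ gives $\mathsf E_q\mathbb I_{\mathsf R}(\theta;S_J)\le\kappa M$. This information is the divergence of the $\mathsf R$-law of $(\theta,S_J)$ from the product of the law of $\theta$ and the $\mathsf Q$-law of $S_J$. Let $\mathsf P_\theta$ denote $\mathsf P$ conditioned on the signal. The triangle inequality through $\mathsf R$, together with (8) and $J\beta\le1/2$, yields
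$$\mathsf E_{q,\theta}\,H^2\big(\mathsf P_\theta(S_J\in\cdot),\mathsf Q(S_J\in\cdot)\big)\le 2\,\mathsf E_qd_J+2\kappa M\le J\Delta+6\kappa M. \tag{9}$$
By stationarity, (9) holds on every window of $Jb$ observations and for every entry state.

*Step 4: Many windows.* We use a subadditivity property of Hellinger distance of a known type (compare [18]), and include its proof. Fix the whole signal $\theta$. The states at the ends of the $N$ windows form a Markov chain under both $\mathsf P_\theta$ and $\mathsf Q$. Let $h_i$ be the squared Hellinger distance between the two transition laws of window $i$, evaluated at its entry state. Put $e(\theta)=\mathsf E_{\mathsf Q}\sum_ih_i$. The $\mathsf Q$-law of the entry state does not depend on $\theta$, so (9) gives
$$\mathsf E\,e(\theta)\le N(J\Delta+6\kappa M).$$

Let $F_i$ be the square root of the likelihood ratio $d\mathsf P_\theta/d\mathsf Q$ of the first $i$ transitions. Let $i_*$ be the first $i$ with $F_i>2$, or $N$ if there is none. Since $\mathsf E_{\mathsf Q}[F_i\mid\text{past}]=F_{i-1}(1-h_i/2)$, the laws stopped at $i_*$ satisfy
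$$H^2=2(1-\mathsf E_{\mathsf Q}F_{i_*})=\mathsf E_{\mathsf Q}\sum_{i\le i_*}F_{i-1}h_i\le2e(\theta).$$
Their total variation distance is thus at most $\sqrt{2e(\theta)}$.

The event $O=\{F_{i_*}>2\}$ has $\mathsf P_\theta(O)\ge4\mathsf Q(O)$, so $\mathsf Q(O)\le\sqrt{2e(\theta)}/3$. The event $O\cup\{\text{accept}\}$ is determined by the stopped chain. Therefore
$$\mathsf P_\theta(\text{accept})\le\mathsf Q(\text{accept})+\tfrac43\sqrt{2e(\theta)}.$$
Averaging over $\theta$ proves (3). ∎

### Proof of Lemma IV.1

The covariance of (4) is
$$\Sigma_q(s,t)=\sigma^2\Big(\mathbf 1\{q\mid s-t\}-\frac1q\Big)=\frac{\sigma^2}{q}\sum_{h=1}^{q-1}e^{2\pi\mathrm ih(s-t)/q}.$$
Since $b\le q$, we have $B_q=\sigma^2(\mathrm{Id}-\mathbf 1\mathbf 1^\top/q)$. This gives the first two claims.

The large sieve [19] states that, for $w\in\mathbb C^n$,
$$\sum_{q\le T}\ \sum_{\substack{1\le h\le q\\ \gcd(h,q)=1}}\Big|\sum_{t=1}^nw_te^{2\pi\mathrm iht/q}\Big|^2\le(n+T^2)\|w\|^2 .$$
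There are at least $cT/\log T$ primes in $(T/2,T]$. Taking $n=Jb\le JT$, we obtain
$$\mathsf E_q\,w^\top\Sigma_qw\le C\sigma^2\,\frac{\log T}{T^2}\,(JT+T^2)\|w\|^2 .\qquad∎$$

### Proof of Theorem IV.1

Take an $M$-bit detector with false alarm probability at most $\alpha$ and finite worst-case delay $d$. Put $n=\lfloor4d\rfloor+1$.

*Step 1: Generating the data from Gaussian variables.* Fix two letters $y_1,y_2$. Given a real number $X_t$, draw $Y_t$ from
$$f_t+\delta\operatorname{sgn}(X_t)(\mathbf 1_{y_1}-\mathbf 1_{y_2}).$$
If $X_t\sim\mathcal N(0,v)$, then $Y_t\sim f_t$, whatever $v$ is. If $X_t\sim\mathcal N(\theta_t,1)$, then $|\mathsf E\operatorname{sgn}X_t|\ge\frac12\min\{|\theta_t|,1\}$. By Pinsker's inequality, the resulting law $g_t$ satisfies
$$\mathrm{KL}(g_t\|f_t)\ge\tfrac12\delta^2\min\{\theta_t^2,1\}. \tag{10}$$

Put $\sigma=200\sqrt I/\delta$, which is small. By (10), a periodic signal has information number at least $I$ if $|\theta_t|\ge\sigma/100$ in at least half of the slots. Suppose each $\theta_t$ is centered Gaussian with variance at least $\sigma^2/2$. Then $\mathsf P(|\theta_t|<\sigma/100)<0.012$. By Markov's inequality, the information number is at least $I$ with probability greater than $0.9$.

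*Step 2: From a detector to a test.* Let $E=\{\nu\le\tau<\nu+n\}$. For every $G$ in the class,
$$\mathsf P^G(E)\ge1-\alpha-d/n\ge1/2.$$
Let $\mathsf P^0$ be the law under which $\nu$ is drawn but no change occurs. Under $\mathsf P^0$ the variables $\tau$ and $\nu$ are independent, and $\mathsf E^0(1-\rho)^\tau\le\alpha$. Hence
$$\mathsf P^0(E)\le\alpha\big((1-\rho)^{-n}-1\big)\le\alpha(e^{2\rho n}-1). \tag{11}$$

If $n=1$, the constant signal $\theta=\sigma$ would give $\mathsf P^G(E)\le1/4+\delta\sigma<1/2$. So $n\ge2$, and $d\ge n/8$. It suffices to prove $n\ge\Lambda^{-2}\min\{D,a/\rho\}$. We may therefore assume $n\le D$ and $\rho n\le a/\Lambda^2$, and show that $n\ge cD/\Lambda$.

We claim that
$$\mathsf P^0(E)\le e^{-x},\qquad x=\max\{12,\ a/\Lambda\}. \tag{12}$$
Since $D\le4aT/I^2$, we have $\log(2n)\le3\Lambda$. If $a\ge12\Lambda$, the right side of (11) is at most $2ne^{-a+2\rho n}\le e^{-a/2}$. If $a<12\Lambda$, it is at most $e^{24/\Lambda}-1\le e^{-12}$. This proves (12).

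Treat $\nu$ and the state at time $\nu-1$ as part of the seed. Generate the next $n$ observations as in Step 1, and accept if $E$ occurs. This is an $M$-bit test on $n$ real observations. It accepts Gaussian white noise of any variance with probability at most $e^{-x}$.

Every random signal used below is stationary, so its shift by $\nu$ has the same law and is independent of the seed. For the two Gaussian signals, Step 1 shows that the test accepts with probability at least $0.45$. The test may be padded with observations that it ignores.

*Step 3: The term $T$.* Let $\theta$ have period $T$, equal $1$ on $\lceil T/8\rceil$ consecutive slots, and vanish elsewhere. Give it a uniform random phase. By (10), the induced law is in $\mathcal G_0(T,I)$. The window meets the support of $\theta$ with probability at most $1/8+n/T$. Thus $1/2\le e^{-12}+1/8+n/T$, and
$$n\ge T/4. \tag{13}$$

*Step 4: The term $D_c$.* Let $\theta$ have period $T$, with i.i.d. $\mathcal N(0,\sigma^2)$ values in one period. Take $v=1+\sigma^2$. Use $J=\lceil n/T\rceil\le5n/T$ blocks of length $T$, and put $r=J\sigma^2$.

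Each block has the same marginal law under $\mathsf P$ and $\mathsf Q$. For a fixed seed, data processing and the chain rule therefore give
$$\mathrm{KL}(\mathsf P_{S_J}\|\mathsf Q_{S_J})\le\sum_{j=1}^J\mathbb I_{\mathsf P}(X_j;S_{j-1}).$$
All squared canonical correlations of $X_j$ and $X_{<j}$ equal
$$\varrho_j=\frac{\sigma^2}{1+\sigma^2}\cdot\frac{(j-1)\sigma^2}{1+(j-1)\sigma^2}\le\sigma^2\min\{1,r\}.$$
The $j$th information term is at most $M\varrho_j$ by Lemma III.1. It is also at most $\mathbb I(X_j;X_{<j})=-\frac T2\log(1-\varrho_j)\le T\varrho_j$.

Apply data processing to the acceptance event, and average over the seed using convexity. This gives
$$x/3\le0.45x-\log2\le(M\wedge T)\min\{r,r^2\}.$$
The inequality $\min\{r,r^2\}\ge u$ implies $r\ge\psi(u)/2$. Since $x\ge a/\Lambda$, we obtain $n\ge cD_c/\Lambda$. With (13), this proves the theorem for $\mathcal G_0(T,I)$.

*Step 5: The term $D_s$.* Use the signal (4), with $b$ and $v$ as in Lemma IV.1. Now let $J=\lceil n/b\rceil\le6n/T$ and $r=J\sigma^2$. The advantage of our test is at least $0.4$.

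If $r\le1/2$, then (2) and Lemma IV.1 give
$$c\le M\,(J\sigma^4+r^2/T)\log T.$$
If $r>1/2$, use (3) with windows of $J_0=\lfloor1/(2\sigma^2)\rfloor$ blocks and $N=\lceil J/J_0\rceil\le Cr$. For such a window, $\kappa\le C(\sigma^2+1/T)\log T$, so
$$c\le M\,(J\sigma^4+r/T)\log T.$$
In either case, at least one of the following holds:
$$J\sigma^4\ge\frac{c}{M\Lambda},\qquad \min\{r,r^2\}\ge\frac{cT}{M\Lambda}.$$
The first gives $n\ge cT/(MI^2\Lambda)$. The second gives $n\ge c(T/I)\psi(T/M)/\Lambda$. Hence $n\ge cD_s/\Lambda$. Steps 3–5 together give $n\ge cD/\Lambda$. ∎

### Proof of Lemma V.1

We use the following fact here and in the next proof. If a sequence has period $p$ and power $P$, its sum of squares over any $n\ge p$ consecutive slots lies in $[nP/2,\,2nP]$ and differs from $nP$ by at most $pP$.

The hypothesis gives $h\ge c\Lambda(x+\sqrt{R\ell x})$. Given the signs $s$, the $X_{r,i}$ are independent. After centering, they are sub-Gaussian with variance proxy one. Before the change they have mean zero and variance one. Bernstein's inequality for subexponential variables gives
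$$\mathsf P(V\ge h)\le\exp\big(-c\min\{h^2/(R\ell),\,h\}\big)\le e^{-x}.$$

After the change, put
$$\lambda=\sum_{r,i}\mathsf E[X_{r,i}\mid s]^2=K\sum_{r,i}\frac1{|H_i|}\Big(\sum_{j\in H_i}s_ju^q_{t_r+j}\Big)^2.$$
The sizes $|H_i|$ lie in $[q/(2\ell),\,2q/\ell]$, so
$$R\ell KP_q/4\le\mathsf E\lambda\le4R\ell KP_q.$$
Four-wise independence and Minkowski's inequality give $\mathsf E\lambda^2\le3(\mathsf E\lambda)^2$.

The conditional variance of $X_{r,i}$ is one minus the average of $\theta_t^2$ over its observations. These deficits sum to at most $4R\ell P\le8R\ell\gamma$, which is at most $h/2$ because $K\ge\Lambda^4$. Therefore
$$\lambda-h/2\le\mathsf E[V\mid s]\le\lambda,\qquad\operatorname{Var}(V\mid s)\le C(R\ell+\lambda).$$
By Chebyshev's inequality, the conditional firing probability is at least $0.99$ when $\lambda\ge2h$, and at most $0.01$ when $\lambda\le h/2$.

If $P_q\ge\eta$, then $\mathsf E\lambda\ge4h$, and the Paley–Zygmund inequality gives $\mathsf P(\lambda\ge2h)\ge1/12$. If $P_q\le10^{-5}\eta$, Markov's inequality gives $\mathsf P(\lambda>h/2)\le0.01$. Both remaining claims follow. ∎

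### Proof of Lemma V.2

All lengths and counts in a round are at most $e^{O(\Lambda)}$, so each integer register takes $O(\Lambda)$ bits.

*Folding search.* Here $n_*\ge(T/\gamma)\psi(T/m)$, so $\psi(1/\ell)\le2\min\{1,\gamma n_*/T\}$. By (5), Lemma V.1 applies with $x=1$. In each run, a multiple of $p$ fires with probability at least $0.08$. A candidate that is not good fires with probability at most $0.02$. By Hoeffding's inequality, the search returns a good candidate except with probability $Te^{-c\Lambda^2}<1/2$.

It uses $O(\ell\,(m\wedge T))=O(m)$ registers. Its length is $2KT\lceil T/m\rceil\lceil\Lambda^2\rceil$. This is at most $\Lambda^7n_*$, by (5) and $T^2/(m\gamma)\le n_*$.

*Spectral search: the samplers.* We use the following result of Jayaram and Woodruff [22]. Suppose a nonzero integer vector $F$ of dimension $n$ is presented through polynomially many additive updates of polynomial size, and fix a constant $k$. A one-pass algorithm with $O(\log^{O(1)}n)$ bits, including its stored randomness, returns an index $j$ whose law is within $n^{-k}$ in total variation of $F_j^2/\|F\|^2$. Except with probability $n^{-k}$, it also returns $|F_j|$ with relative error at most $1/3$.

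Scale the entries of the Hartley matrix by $e^{C\Lambda}$, round them to integers, and pad the dimension to $\lceil e^{C\Lambda}\rceil$. For large $C$, the errors from rounding and sampling have total probability at most $0.01$ in a round. Outside this event, we may treat the draws as independent given the data, with the exact law $\hat\xi(j)^2/L$, and with estimates accurate to within $|\hat\xi(j)|/2+1$.

*Spectral search: the weights.* On one window, write $\xi=w+z$, where $w$ is the mean. Both vectors are padded with zeros. Define $(A_qw)_t=K^{-1}\sum_{k<K}w_{t+kq}$ on $\mathbb Z_{2L}$.

The matrix $A_q^\top A_q$ is a symmetric circulant. The Hartley transform diagonalizes it, and its eigenvalues are $\varphi_q(j)$. Its diagonal entries are $1/K$, so $\sum_j\varphi_q(j)=2L/K$.

The vector $A_qw$ agrees with a shift of $u^q$ on $L-(K-1)q$ consecutive slots. Its other nonzero entries lie in two intervals of length at most $2KT$. By Jensen's inequality, their total energy is $O(KT\gamma)$. Consequently,
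$$\frac1L\sum_j\varphi_q(j)\hat w(j)^2=\frac{\|A_qw\|^2}{L}=P_q+O(\gamma/\Lambda),\qquad\|w\|^2\le4L\gamma. \tag{14}$$
For this search $n_*\ge T/(m\gamma^2)$, so (5) gives
$$K\gamma\ge\Lambda^4\min\{1,\ 1/(m\gamma)\}. \tag{15}$$

*Case $m\gamma\ge\Lambda^2$.* Let $\Xi_q=A_q^\top A_q-\mathrm{Id}/K$. It has zero diagonal, $\|\Xi_q\|\le1$, and $\|\Xi_q\|_F^2\le2L/K$. Since $\|\xi\|^2=L$, the conditional mean of $\varphi_q(j)$ given the data is $1/K+\xi^\top\Xi_q\xi/L$.

Apply Hoeffding's inequality to $w^\top\Xi_qz$ and the Hanson–Wright inequality [24] to $z^\top\Xi_qz$. With probability at least $0.9$, for all $q$,
$$\frac{|\xi^\top\Xi_q\xi-w^\top\Xi_qw|}{L}\le C\Big(\sqrt{\frac{\Lambda\gamma}{L}}+\sqrt{\frac{\Lambda}{LK}}+\frac\Lambda L\Big)\le\frac{C\gamma}{\Lambda}.$$
The last step uses $L\gamma\ge\Lambda^5$ and $LK\gamma^2\ge\Lambda^9$, both from (5). By (14), the conditional mean is then $1/K+P_q+O(\gamma/\Lambda)$.

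Since $0\le\varphi_q\le1$, the conditional variance is at most $1/K+3\gamma$. By Bernstein's inequality, with probability at least $0.9$, each empirical mean over the $m$ draws differs from its conditional mean by at most
$$C\Big(\sqrt{\frac{\Lambda(1/K+\gamma)}{m}}+\frac\Lambda m\Big)\le\frac{C\gamma}{\sqrt\Lambda}.$$
Here we used $m\gamma\ge\Lambda^2$, and $mK\gamma^2\ge\Lambda^4$ from (15). The maximizing candidate thus has $P_q\ge P-C\gamma/\sqrt\Lambda\ge\gamma/2$, and is good. The length of the search is $L\le\Lambda^6n_*$.

*Case $m\gamma<\Lambda^2$.* By (15), $K\ge\Lambda^2/\gamma$. The total number of draws lies between $\Lambda^2/\gamma$ and $2\Lambda^2/\gamma$. For large $C_1$, Hoeffding's inequality shows that, with probability at least $0.9$, $|\hat z(j)|\le z_0$ for every $j$ in every window. Condition on such data.

A draw that passes the threshold has $|\hat\xi(j)|\ge2z_0$, and hence $\hat\xi(j)^2\le4\hat w(j)^2$. By (14), each draw passes with probability at most $16\gamma$. The limit of $\Lambda^3$ kept draws is therefore exceeded with probability at most $32/\Lambda$. Ignoring this limit, the expected contribution of one draw to the score of $q$ is at most
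$$4P_q+O(\gamma/\Lambda).$$

Conversely, a draw with $|\hat w(j)|\ge11z_0$ passes and has $\hat\xi(j)^2\ge\hat w(j)^2/2$. The expected contribution is therefore at least
$$\frac1{2L}\Big(\sum_j\varphi_q(j)\hat w(j)^2-121z_0^2\,\frac{2L}{K}\Big)\ge\frac{P_q}{2}-O(\gamma/\Lambda).$$

So a multiple of $p$ gains at least $0.4\gamma$ per draw in expectation, while a candidate that is not good gains at most $0.05\gamma$. Chernoff's bound separates their total scores, except with probability $Te^{-c\Lambda^2}$. The length of the search is at most $2\Lambda^2L/(m\gamma)\le\Lambda^8T/(m\gamma^2)\le\Lambda^8n_*$.

In both cases the failure probabilities sum to less than $1/2$. The memory holds $m$ samplers and at most $m+\Lambda^3$ indices. ∎

### Proof of Theorem V.1

For the confirming test,
$$\psi\big(a/(R\ell)\big)\le\min\{2,\psi(a/\ell)\}\le2\min\{1,\gamma n_*/T\}.$$
By (5), Lemma V.1 applies with $x=a$, for every guess. The length of this test is
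$$2RKT\le2KT+2(a/\ell)KT\le\Lambda^5n_* .$$
Together with Lemma V.2, this shows that all rounds can be padded to a common length $n_0\le\Lambda^CD$. The memory used is $m\Lambda^{O(1)}$ bits, which is at most $M$ when $C_0$ is large.

A round that ends before $\nu$ raises the alarm with probability at most $e^{-a}$, because the confirming test uses fresh data. The expected number of such rounds is at most $\mathsf E\nu=1/\rho$. Thus
$$\mathsf P(\tau<\nu)\le e^{-a}/\rho=\alpha.$$

In a round that starts at or after $\nu$, the guess is correct with probability at least $\Lambda^{-2}$. The search then succeeds with probability at least $1/2$, after which the confirming test fires with probability at least $0.08$. These bounds hold whatever happened in earlier rounds. Hence
$$\mathsf E^G[(\tau-\nu)^+]\le n_0(1+25\Lambda^2)\le\Lambda^CD .$$

For $\mathcal G_0(T,I)$, omit the search, take $q=2T$, and delete $D_s$ from $n_*$. The argument for the confirming test is unchanged.

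Finally, stopping at the fixed time $\lceil|\log\alpha|/\rho\rceil$ meets the false alarm constraint and has delay at most $a/\rho$. Use whichever of the two detectors has the smaller bound. ∎
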